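# The Many-Armed Bandit with Finite Memory: Capacity, Regret, and Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $K$-armed bandit played by a randomized machine with $m$ states and no clock. Cover and Hellman solved the two-armed case in 1970. We solve their problem asymptotically for many arms. Suppose that one arm is good and that its likelihood ratio against the others has essential infimum $1/\beta$ and essential supremum $\alpha$. As $K\to\infty$, uniformly in $m$, the best long-run share of the good arm is
$$\min\Big\{1,\ \frac{(\alpha-1+\ln\beta)\,m}{K\ln K}\Big\}+o(1).$$
It is attained by sampling an arm from a pool and advancing only on a favourable outcome. For classical automata, whose state determines the arm, $\alpha-1$ drops to $\ln\alpha$. For Bernoulli arms with unknown means, we determine the minimax regret up to a factor $1+o(1)$ whenever $m/(K\ln K)\to\infty$, and the exact error exponent under a gap for every $K$. The main converse rests on a new perturbation inequality for Markov chains.

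## 1 Introduction

A bandit learner usually keeps a count and an average for each arm. Robbins [1] asked what can be done when memory is finite. Cover and Hellman [2] answered the question for two arms with two known outcome laws. The best machine with $m$ states gives the better arm a long-run share arbitrarily close to $l^{m-1}/(l^{m-1}+1)$, where $l$ is the largest likelihood ratio in either direction.

Many arms raise a new difficulty. If each state always pulls the same arm, the states are divided among the arms, and one can count how many each arm receives. But a state may also draw its arm at random, and then it serves several arms at once. Does such sharing help, and by how much?

Our approach comes from collaborative learning. In the algorithm of Li et al. [3], which builds on [4], [5], an agent samples an arm from a pool of recommendations and adopts it only if one pull succeeds. No statistics are kept about the pool, yet the number of adopters drifts like a gambler's fortune in a favourable game. We put this rule inside a single machine, with a counter in place of the population. A round has three stages:

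- **Proposing.** The machine proposes to raise or lower its support for its current pool of arms.
- **Sampling.** For a raise, it pulls a uniformly random arm of the pool. For a decrease, it pulls one prescribed member.
- **Adopting.** It accepts a raise only after a favourable outcome, and a decrease only after an unfavourable one.

We prove three results. The first concerns *capacity*: about $K\ln K/(\alpha-1+\ln\beta)$ states are necessary and sufficient to find one good arm among $K$, and we determine what any smaller memory achieves (Theorem 1). The second concerns *regret*: with unknown Bernoulli means, the minimax regret per round is asymptotic to $KW/(4m)$, where $We^{W+1}=K-1$ (Theorem 2). The third concerns *reliability*: under a gap $\Delta$, the share of wrong pulls decays in $m$ with exponent exactly $\frac2K\ln\frac{1+\Delta}{1-\Delta}$ (Theorem 3).

Sec. 2 reviews earlier work and Sec. 3 defines the problem. Sec. 4 presents the machines and Sec. 5 analyses them. Sec. 6 evaluates the constants, and Sec. 7 lists what remains open.

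## 2 Related Work

With an external clock, two states suffice to learn the better of two arms [6]. Without one, the exact solutions for two arms [2] and two hypotheses [7] use a cut argument and end states that are rarely left. We borrow both devices. Finite-memory tests of several hypotheses were studied by Yakowitz [8] and Shubert [9]; see the survey [10]. To our knowledge, no counterpart of Theorem 1 was known.

Automata with one chain of states per arm go back to Tsetlin [11]. Kolnogorov [12] treats the minimax many-armed problem for automata of constant structure. We know that paper only through its abstract. In the standard form of that model the arm is a function of the state, and the converse is then short (Remark 2). We therefore claim no novelty for the star machine below, or for Theorems 2 and 3 restricted to such automata. Our contribution to those theorems is the converse for all machines. This extension is not automatic: Theorem 1 shows that general machines violate the counting bound for classical automata.

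Liu and Halpern [13] use the same model as ours, including random choice of arms. They seek machines that use their states efficiently, and evaluate several by simulation. Their lower bound says that every machine has positive regret, with no rate in $K$ or $m$.

Leighton and Rivest [14] used the Markov chain tree theorem for memory lower bounds. Entrywise perturbation bounds for stationary laws were given by O'Cinneide [15] and, in terms of hitting probabilities, by Thiede, Van Koten and Weare [16]. Our Lemma 1 allows arbitrarily large multiplicative perturbations, with weights that depend only on the unperturbed chain and have bounded total. The bound on the total is Tetali's extension of Foster's network theorem [17]. Testing a pool before its members is the idea of Dorfman's group testing [18], although here each pull observes only one arm.

## 3 System Model and Problem Description

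We define machines in Sec. 3.1 and the objectives in Secs. 3.2 and 3.3. Throughout, $K\ge2$, $[K]=\{1,\dots,K\}$ and $y_+=\max\{y,0\}$.

### 3.1 Finite Memory

An $m$-state *machine* has at most $m$ states and an initial distribution on them. In state $u$ it pulls arm $k$ with probability $\sigma(k\mid u)$. It observes a fresh outcome $y$ from that arm and moves to state $v$ with probability $\tau(v\mid u,k,y)$. Neither rule depends on time. A machine is *fixed-action* if every $\sigma(\cdot\mid u)$ is a point mass.

The *share* of arm $k$ is
$$x_k=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(\text{arm $k$ is pulled in round $t$}).$$
The limit exists because the state is a finite Markov chain.

### 3.2 Known Laws

Fix two equivalent probability laws $P_0$ and $P_1$ on an arbitrary outcome space. Put
$$\alpha=\operatorname{ess\,sup}\frac{dP_1}{dP_0},\qquad \beta=\operatorname{ess\,sup}\frac{dP_0}{dP_1},\qquad \kappa=\alpha-1+\ln\beta,$$
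and assume $1<\alpha,\beta<\infty$. For Bernoulli laws with means $p>p'$, we have $\alpha=p/p'$ and $\beta=(1-p')/(1-p)$.

In *environment* $i\in[K]$, arm $i$ has law $P_1$ and all other arms have law $P_0$. In the auxiliary environment $0$, every arm has law $P_0$. Let $x^i_k$ be the share of arm $k$ in environment $i$. Taking suprema over $m$-state machines, define
$$r^*(K,m)=\sup\frac1K\sum_{i=1}^Kx_i^i,\qquad r^*_{\min}(K,m)=\sup\min_{i\in[K]}x_i^i .$$
Cover and Hellman determined $r^*(2,m)$.

### 3.3 Unknown Means

Here the arms are Bernoulli with unknown means $\mathbf p\in(0,1)^K$, and $p_*=\max_kp_k$. The minimax regret per round is
$$R^*(K,m)=\inf_{\text{machines}}\ \sup_{\mathbf p}\ \sum_kx_k(p_*-p_k).$$
For $0<\Delta<1$, the minimax error $\delta^*(K,m,\Delta)$ is defined in the same way with two changes. The loss is the total share of the suboptimal arms. The supremum is over instances whose best mean exceeds every other mean by at least $\Delta$.

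## 4 Our Sample-and-Adopt Machines

Sec. 4.1 describes the machines. Sec. 4.2 records two facts needed in the analysis.

### 4.1 Algorithm Details

A *test* is a pair $(G,E)$, where $G$ is a nonempty set of arms and $E$ is a set of outcomes. The states of the machine are the nodes of a rooted tree, and it starts at the root. Each non-root node carries an *adoption test* and a *release test*. Each leaf, meaning a node without children, is labelled with an arm. Fix a small $\xi\in(0,1)$.

> **Algorithm 1** (one round in state $u$)
>
> 1. If $u$ is a leaf, then with probability $1-\xi$ pull its arm, stay at $u$, and end the round.
> 2. **Proposing.** Choose a neighbour $v$ of $u$ uniformly. If $v$ is a child, let $(G,E)$ be the adoption test of $v$. Otherwise let it be the release test of $u$.
> 3. **Sampling.** Pull a uniformly random arm of $G$ and observe $y$.
> 4. **Adopting.** If $y\in E$, the test passes and the state becomes $v$. Otherwise it remains $u$.

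Fix a set $E^+$ of favourable outcomes and a set $E^-$ of unfavourable ones. A *ladder* for arm $k$ is a path of $L\ge1$ nodes that ends in a leaf labelled $k$. Each of its nodes has adoption test $(\{k\},E^+)$ and release test $(\{k\},E^-)$. We use two trees.

**(1) The star.** Attach one ladder for each arm to the root. This uses $KL+1$ states.

**(2) The pooled tree.** Choose $N$ *pools* of $g$ arms each, with every arm in at most two pools. For each pool $G$, attach to the root a *trunk*, which is a path of $gn$ nodes. Every trunk node has adoption test $(G,E^+)$. The release tests are $(\{k\},E^-)$, with each $k\in G$ used at exactly $n$ nodes. To the last trunk node, attach one ladder for each $k\in G$. This uses $1+Ng(n+L)$ states.

### 4.2 Discussion

Let $a(v)$ and $d(v)$ be the probabilities that the adoption and release tests of $v$ pass, and assume they are positive. Define $w(\text{root})=1$ and $w(v)=w(u)\,a(v)/d(v)$ for each child $v$ of $u$.

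**Proposition 1.** *The stationary law of Algorithm 1 is proportional to $w(v)/\xi$ at leaves and to $\deg(v)\,w(v)$ elsewhere. As $\xi\to0$, the share of arm $k$ tends to the fraction of the total $w$-weight of leaves that lies on leaves labelled $k$.*

*Proof.* With these masses, the flow from $u$ to its child $v$ is $w(u)a(v)$, and the reverse flow is $w(v)d(v)$. They are equal, so detailed balance holds. The limit follows. ∎

A trunk node sees a good arm only with probability $1/g$. It therefore gains about $\ln(1+(\alpha-1)/g)$ in log-weight from its adoption test. However, it provides this gain for each of $g$ arms. The total is $\ln\alpha$ when $g=1$, and it tends to $\alpha-1$ as $g$ grows.

For converses we need irreducible chains. Call a machine *irreducible* if its chain is irreducible in environments $0,\dots,K$.

**Proposition 2.** *For every $m$-state machine, the array $(x_k^i)$ is a limit of the arrays of irreducible $m$-state machines with the same rule $\sigma$.*

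*Proof.* Since $P_0$ and $P_1$ are equivalent, the same transitions are possible in every environment. Delete the unreachable states. After each round, with probability $\zeta\in(0,1)$, redraw the state from the initial law $\iota$. The new machine is irreducible. If $Q$ is the old transition matrix, the new stationary law is $\zeta\sum_{t\ge0}(1-\zeta)^t\iota Q^t$. As $\zeta\to0$, this tends to the Cesàro limit of $\iota Q^t$. ∎

## 5 Analysis

Sec. 5.1 bounds the total sensitivity of a machine to its arms. We then treat capacity in Sec. 5.2, regret in Sec. 5.3 and reliability in Sec. 5.4.

### 5.1 The Sensitivity Budget

Let $Q$ be an irreducible transition matrix on $m$ states, with stationary law $\pi$. An *edge* is a pair $e=(u,v)$ with $u\ne v$ and $Q(u,v)>0$. Its flow is $f(e)=\pi(u)Q(u,v)$. Let $H(u,v)$ be the expected time to reach $v$ from $u$, with $H(v,v)=0$. For a state $z$, define
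$$
\begin{aligned}
c_z^+(e)&=f(e)\,[H(u,v)+H(v,z)-H(u,z)],\\
c_z^-(e)&=f(e)\,[H(v,u)+H(u,z)-H(v,z)].
\end{aligned}
$$
Both are nonnegative by the triangle inequality for hitting times. Their sum $c(e)$ does not depend on $z$. Moreover,
$$\sum_ec_z^+(e)\le m-1,\qquad \sum_ec_z^-(e)=m-1. \tag{1}$$
This is a form of Tetali's theorem [17], and the Appendix gives a proof.

**Lemma 1.** *Let $Q'$ be a transition matrix with the same edges as $Q$ and with stationary law $\pi'$. Put $\theta(e)=Q'(e)/Q(e)$ and $h=\pi'/\pi$. For every state $z$,*
$$\ln\frac{\max h}{h(z)}\le\sum_e\Big[c_z^+(e)\,(\theta(e)-1)_++c_z^-(e)\,(-\ln\theta(e))_+\Big].$$

*Proof.* We prove an inequality for each level of $h$ and then integrate. Fix $t$ with $h(z)<t\le\max h$, and let $A=\{h\ge t\}$. Let $\phi(u)$ be the probability that the $Q$-chain started at $u$ visits $A$ before $z$. Thus $\phi=1$ on $A$ and $\phi(z)=0$. For $e=(u,v)$, write $\nabla\phi(e)=\phi(v)-\phi(u)$.

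Put $\nu(u)=\pi(u)(\phi-Q\phi)(u)$. This function is nonnegative on $A$, vanishes outside $A\cup\{z\}$, and sums to zero. Hence $\nu(z)=-C$, where $C=\sum_{s\in A}\nu(s)$. We have $C>0$, since otherwise $\phi$ would be harmonic and therefore constant.

*Step 1: bounding the gradient.* The mean return time to $s$ is $1/\pi(s)$, so $(I-Q)H(\cdot,s)=\mathbf 1-\mathbf 1_s/\pi(s)$. It follows that $\phi$ and $\sum_{s\in A}\nu(s)[H(\cdot,z)-H(\cdot,s)]$ have the same image under $I-Q$. They therefore differ by a constant, and
$$\nabla\phi(e)=\sum_{s\in A}\nu(s)\,[H(v,z)-H(u,z)+H(u,s)-H(v,s)].$$
The triangle inequality gives $-H(v,u)\le H(u,s)-H(v,s)\le H(u,v)$. Hence
$$-C\,c_z^-(e)\le f(e)\nabla\phi(e)\le C\,c_z^+(e). \tag{2}$$

*Step 2: one level.* In sums over $e$, let $u$ denote the tail of $e$. Stationarity of $\pi'$ gives
$$\sum_ef(e)\nabla\phi(e)\,h(u)\theta(e)=0 .$$
The definition of $\nu$ gives
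$$\sum_ef(e)\nabla\phi(e)\min\{h(u),t\}=-\sum_u\nu(u)\min\{h(u),t\}=-C\,(t-h(z)).$$
Subtracting, we obtain
$$C\,(t-h(z))=\sum_ef(e)\nabla\phi(e)\,\big[h(u)\theta(e)-\min\{h(u),t\}\big].$$
If $u\notin A$, the bracket equals $h(u)(\theta(e)-1)$. If $u\in A$, then $\nabla\phi(e)\le0$, so the term can be positive only when the bracket is negative. Applying (2) and dividing by $C$ gives
$$
\begin{aligned}
\big(\min\{t,\max h\}-h(z)\big)_+\le{}&\sum_ec_z^+(e)\,(\theta(e)-1)_+\,h(u)\,\mathbf 1\{t>h(u)\}\\
&+\sum_ec_z^-(e)\,\big(\min\{t,h(u)\}-\theta(e)h(u)\big)_+ .
\end{aligned}\tag{3}
$$
This holds for every $t>0$. Indeed, the left side is zero for $t\le h(z)$ and constant for $t\ge\max h$, while the right side is nonnegative and nondecreasing.

*Step 3: integration.* For $x,y>0$,
$$\int_0^\infty(\min\{t,y\}-x)_+\frac{dt}{t^2}=\Big(\ln\frac yx\Big)_+,\qquad\int_y^\infty y\,\frac{dt}{t^2}=1 .$$
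Integrating (3) against $dt/t^2$ proves the lemma. ∎

The weights in Lemma 1 do not depend on $Q'$. We can therefore add the inequality over all $K$ environments.

**Lemma 2.** *For an irreducible $m$-state machine, let $\pi^i$ be the stationary law in environment $i$, and put $h_i=\pi^i/\pi^0$. Let $\gamma=\max\{\alpha-1,\ln\beta\}$. Then*
$$\sum_{i=1}^K\ln\max h_i\le\kappa\,(m-1), \tag{4}$$
$$\sum_{i=1}^K\ln\frac{\max h_i}{\min h_i}\le2\gamma\,(m-1). \tag{5}$$

*Proof.* Let $Q^i$ be the transition matrix in environment $i$. For an edge $e=(u,v)$, define the part of $e$ that is due to arm $i$ by
$$s_i(e)=\frac{\sigma(i\mid u)\int\tau(v\mid u,i,y)\,P_0(dy)}{Q^0(e)} .$$
Then $\sum_is_i(e)=1$. Environments $0$ and $i$ differ only in arm $i$. Hence $\theta_i=Q^i/Q^0$ satisfies
$$1-s_i+s_i/\beta\le\theta_i\le1+s_i(\alpha-1).$$
This gives $(\theta_i-1)_+\le s_i(\alpha-1)$ and, by concavity of the logarithm, $(-\ln\theta_i)_+\le s_i\ln\beta$. Lemma 1 with $Q=Q^0$ yields
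$$\ln\frac{\max h_i}{h_i(z)}\le\sum_es_i(e)\,\big[(\alpha-1)\,c_z^+(e)+(\ln\beta)\,c_z^-(e)\big]. \tag{6}$$

Sum (6) over $i$ with a common $z$. By (1), the result is at most $\kappa(m-1)$. Now average over $z\sim\pi^0$. Jensen's inequality gives $\sum_z\pi^0(z)\ln h_i(z)\le0$, and (4) follows.

For (5), apply (6) with $z$ a minimizer of $h_i$. The bracket is at most $\gamma\,c(e)$, whatever $z$ is. Sum over $i$ and use $\sum_ec(e)\le2(m-1)$. ∎

### 5.2 Capacity

We first evaluate the pooled tree, and then show that it uses up the budget (4). Let $E^+$ and $E^-$ have positive probability, and put
$$\alpha_1=\frac{P_1(E^+)}{P_0(E^+)},\qquad\beta_1=\frac{P_0(E^-)}{P_1(E^-)},\qquad\rho=\Big(1+\frac{\alpha_1-1}{g}\Big)^g\beta_1 .$$

**Lemma 3.** *If arm $i$ belongs to a pool, the pooled tree satisfies*
$$\lim_{\xi\to0}\,(1-x_i^i)\le(2g+2K\rho^{-n})\,(\alpha_1\beta_1)^{-L}.$$

*Proof.* In environment $0$ all leaves have the same weight, which we take as the unit. Pass to environment $i$, and consider the trunk of a pool that contains $i$. Each of its $gn$ adoption probabilities is multiplied by $1+(\alpha_1-1)/g$. Exactly $n$ of its release probabilities are divided by $\beta_1$. So every leaf below this trunk gains a factor $\rho^n$. A leaf labelled $i$ gains a further factor $(\alpha_1\beta_1)^L$ from its ladder.

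Among the leaves not labelled $i$, at most $2g$ have weight $\rho^n$. The rest, at most $2K$ of them, have weight $1$. Proposition 1 completes the proof. ∎

**Theorem 1.** *Fix $P_0$ and $P_1$. Then*
$$\lim_{K\to\infty}\ \sup_{m\ge1}\ \Big|\,r^*(K,m)-\min\Big\{1,\frac{\kappa m}{K\ln K}\Big\}\Big|=0 .$$
*Moreover, fix $\varepsilon\in(0,1)$. If $m\le(1-\varepsilon)K\ln K/\kappa$, then $r^*_{\min}(K,m)\le K^{-\varepsilon}$. If $m\ge(1+\varepsilon)K\ln K/\kappa$, then $r^*_{\min}(K,m)\to1$ as $K\to\infty$.*

*Proof.* **Converse.** By Proposition 2, it suffices to consider irreducible machines. Put $\mu_i=x_i^0$ and $M_i=\max h_i$. Then $\sum_i\mu_i=1$ and $M_i\ge1$. Also,
$$x_i^i=\sum_u\pi^0(u)h_i(u)\sigma(i\mid u)\le\mu_iM_i .$$
At most $K/\ln K$ indices have $\mu_i>(\ln K)/K$. By (4), at most $\kappa m/(\ln K-2\ln\ln K)$ indices have $M_i>K/\ln^2K$. Every other index has $x_i^i\le1/\ln K$. Therefore
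$$r^*(K,m)\le\frac{\kappa m}{K(\ln K-2\ln\ln K)}+\frac2{\ln K}.$$
Together with $r^*\le1$, this gives the upper bound uniformly in $m$.

Next, $\prod_i\mu_i\le K^{-K}$. By (4),
$$\min_ix_i^i\le\Big(\prod_i\mu_iM_i\Big)^{1/K}\le\frac{e^{\kappa m/K}}{K},$$
which gives the bound $K^{-\varepsilon}$.

**Achievability.** Fix $\eta\in(0,1)$. Take
$$E^+=\{dP_1/dP_0\ge\alpha'\},\qquad E^-=\{dP_0/dP_1\ge\beta'\},$$
where $1<\alpha'<\alpha$ and $1<\beta'<\beta$. These sets have positive probability, and $\alpha_1\ge\alpha'$ and $\beta_1\ge\beta'$. Choose $\alpha'$ and $\beta'$ close to $\alpha$ and $\beta$, and $g$ large, so that $\ln\rho\ge(1-\eta)\kappa$. Then choose $L$ with $(2g+2)(\alpha_1\beta_1)^{-L}\le\eta$. None of these choices depends on $K$ or $m$.

For $K\ge g$, set
$$n=\Big\lceil\frac{\ln K}{\ln\rho}\Big\rceil,\qquad N=\min\Big\{\Big\lceil\frac Kg\Big\rceil,\ \Big\lfloor\frac{m-1}{g(n+L)}\Big\rfloor\Big\}.$$
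Take $N$ pools that cover $\min\{K,Ng\}$ arms and are disjoint, except that the last may overlap the others. The pooled tree has at most $m$ states. By Lemma 3, every covered arm $i$ has $\lim_{\xi\to0}x_i^i\ge1-\eta$. Thus
$$r^*(K,m)\ge(1-\eta)\min\Big\{1,\frac{m-1}{K(n+L)}-\frac gK\Big\}\ge(1-\eta)^2\min\Big\{1,\frac{\kappa m}{K\ln K}\Big\}-o(1),$$
uniformly in $m$. (When $N=0$, the first inequality is trivial.) Now let $\eta\to0$.

Finally, suppose $m\ge(1+\varepsilon)K\ln K/\kappa$, and take any $\eta$ with $(1+\varepsilon)(1-\eta)>1$. For large $K$ we have $N=\lceil K/g\rceil$. All arms are then covered, so $r^*_{\min}\ge1-\eta$. ∎

**Remark 1.** The two-armed optimum depends only on $\max\{\alpha,\beta\}$. With many arms both ratios matter, and they enter differently. Pooling adoption tests improves $\ln\alpha$ to $\alpha-1$. The converse shows that no design improves $\ln\beta$.

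**Remark 2.** *For fixed-action machines, Theorem 1 holds with $\ln\alpha+\ln\beta$ in place of $\kappa$.*

To see this, let $m_i$ states pull arm $i$. By the Markov chain tree theorem (see [14]), $\pi(v)$ is proportional to the sum, over spanning trees directed towards $v$, of the product of the transition probabilities on the tree. A tree has at most one edge leaving each state. Passing from environment $0$ to $i$ therefore multiplies each product by a factor in $[\beta^{-m_i},\alpha^{m_i}]$. Hence $\max h_i\le(\alpha\beta)^{m_i}$, and $\sum_i\ln\max h_i\le m\ln(\alpha\beta)$ replaces (4).

For achievability take $g=1$, and begin each branch with one extra node whose tests always pass. The root then ignores its outcome, so every state can pull a fixed arm.

Since $\alpha-1>\ln\alpha$, sampling from pools saves a constant fraction of the memory for every pair of laws. The ratio between the two memory requirements is unbounded as $\alpha$ grows with $\beta$ fixed.

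### 5.3 Regret

We turn to unknown means. Lemma 4 bounds every machine from below, and Lemma 5 evaluates the star. For $0<\Delta<1$, put $\lambda=(1+\Delta)/(1-\Delta)$. The *symmetric environments* are those in which $P_1$ and $P_0$ are Bernoulli with means $(1+\Delta)/2$ and $(1-\Delta)/2$. For them, $\alpha=\beta=\lambda$ and $\gamma=\lambda-1$.

**Lemma 4.** *In the symmetric environments, every $m$-state machine satisfies*
$$\max_{i\in[K]}\,(1-x_i^i)\ge\frac{K-1}{K-1+e^{2(\lambda-1)(m-1)/K}} .$$

*Proof.* By Proposition 2, assume that the machine is irreducible. Put $\mu_i=x_i^0$. If some $\mu_i=0$, then $x_i^i=0$ and we are done. Otherwise, $x_i^i\le\mu_i\max h_i$ and $1-x_i^i\ge(1-\mu_i)\min h_i>0$.

The AM–GM inequality gives $1-\mu_i\ge(K-1)\prod_{j\ne i}\mu_j^{1/(K-1)}$. Hence $\prod_i\mu_i/(1-\mu_i)\le(K-1)^{-K}$. By (5),
$$\prod_{i=1}^K\frac{x_i^i}{1-x_i^i}\le(K-1)^{-K}e^{2(\lambda-1)(m-1)} .$$
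The smallest factor is at most the $K$-th root of the right side, which is the claim. ∎

**Lemma 5.** *Run the star with $E^+=\{1\}$ and $E^-=\{0\}$, and put $o_k=p_k/(1-p_k)$. In stationarity, the non-leaf states have total probability at most $2KL\xi\,p_*^{-L}$. Conditionally on being at a leaf, the machine pulls arm $k$ with probability $o_k^L/\sum_jo_j^L$.*

*Proof.* The $j$-th node of ladder $k$ has $w=o_k^j$, and leaf $k$ always pulls arm $k$. Proposition 1 gives the second claim. Let $o_*=\max_ko_k\ge p_*$. Before normalization, the non-leaf mass is at most $2KL\max\{1,o_*\}^L$, and the leaf mass is at least $o_*^L/\xi$. This gives the first claim. ∎

**Theorem 2.** *Let $W>0$ solve $We^{W+1}=K-1$. For all $m\ge K+1$,*
$$\frac{KW}{4(m-1)+K(W+1)}\le R^*(K,m)\le\frac{W}{4\lfloor(m-1)/K\rfloor}.$$
*The lower bound holds for all $m\ge2$.*

*Proof.* For the lower bound, choose
$$\Delta=\frac{K(W+1)}{4(m-1)+K(W+1)} .$$
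Since $\lambda-1=2\Delta/(1-\Delta)$, the exponent in Lemma 4 equals $W+1$. Also $e^{W+1}=(K-1)/W$. So in some environment the wrong arms have share at least $W/(W+1)$. Multiplying by $\Delta$ gives the bound.

For the upper bound, use the star with $L=\lfloor(m-1)/K\rfloor$. By Lemma 5, non-leaf states contribute at most $\min\{p_*,\,2KL\xi p_*^{-L}\}$ to the regret. This tends to zero with $\xi$, uniformly in $\mathbf p$.

Let arm $1$ be a best arm, and put $y_k=L\ln(o_1/o_k)$. The derivative of $\ln\frac p{1-p}$ is at least $4$, so $p_*-p_k\le y_k/(4L)$. The leaves therefore contribute at most
$$\frac1{4L}\cdot\frac{\sum_{k\ge2}y_ke^{-y_k}}{1+\sum_{k\ge2}e^{-y_k}} .$$
For every real $y$ we have $(y-W)e^{-y}\le e^{-W-1}=W/(K-1)$. Summing over $k\ge2$ shows that the second fraction is at most $W$. ∎

**Remark 3.** The ratio of the two bounds is at most $1+(W+5)/(4L)$, and $W=\Theta(\ln K)$. Hence
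$$R^*(K,m)=(1+o(1))\,\frac{KW}{4m}\qquad\text{whenever }\frac m{K\ln K}\to\infty,$$
whether $K$ is fixed or growing. For all $K,m\ge2$, we also obtain $R^*=\Theta(\min\{1,K\ln K/m\})$ with absolute constants.

### 5.4 Reliability

For a fixed gap, Lemma 4 has $\lambda-1$ in the exponent, while the star achieves $\ln\lambda$. We close this difference by applying the cut argument of [7] to $K$ disjoint sets of states.

**Lemma 6.** *For an $m$-state machine in the symmetric environments, $\delta=\max_{i\in[K]}(1-x_i^i)$ satisfies $\delta\ge(1-\delta)\lambda^{-2m/K}$.*

*Proof.* By Proposition 2, assume that the machine is irreducible. All indices below lie in $[K]$. Put
$$b_k(u)=\frac{\pi^k(u)}{\sum_{j\ne k}\pi^j(u)},\qquad S_k=\{b_k>1\}.$$
The sets $S_k$ are pairwise disjoint, and none of them contains every state. Also $\lambda^{-1}Q^j\le Q^k\le\lambda Q^j$ entrywise, because the probability of each outcome of each arm changes by a factor of at most $\lambda$.

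Let $t\ge1$, suppose $A=\{b_k>t\}$ is nonempty, and put $t'=\min_Ab_k$. Let $\Phi^j>0$ be the stationary flow out of $A$ in environment $j$. It equals the flow into $A$. Comparing first the outgoing flows and then the incoming flows gives
$$\frac{t'}\lambda\sum_{j\ne k}\Phi^j\le\Phi^k\le t\lambda\sum_{j\ne k}\Phi^j .$$
So $t'\le\lambda^2t$. Start from $t=1$ and repeat with $t'$ in place of $t$. Each step removes at least one state from $A$, so $\max b_k\le\lambda^{2|S_k|}$.

It follows that $1-\delta\le x_k^k\le\lambda^{2|S_k|}\sum_{j\ne k}x_k^j$. Using convexity and $\sum_k|S_k|\le m$, we conclude that
$$K\delta\ge\sum_k\sum_{j\ne k}x_k^j\ge(1-\delta)\sum_k\lambda^{-2|S_k|}\ge(1-\delta)\,K\lambda^{-2m/K}. \qquad∎$$

**Theorem 3.** *For $m\ge K+1$, the minimax error $\delta^*=\delta^*(K,m,\Delta)$ satisfies*
$$\max\Big\{\lambda^{-2m/K},\ (K-1)e^{-2(\lambda-1)(m-1)/K}\Big\}\le\frac{\delta^*}{1-\delta^*}\le(K-1)\,\lambda^{-2\lfloor(m-1)/K\rfloor}.$$
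*In particular, for every $K$ and $\Delta$,*
$$\lim_{m\to\infty}-\frac1m\ln\delta^*(K,m,\Delta)=\frac2K\ln\frac{1+\Delta}{1-\Delta}.$$

*Proof.* The lower bounds are Lemmas 6 and 4. For the upper bound, use the star with $L=\lfloor(m-1)/K\rfloor$.

The function $1/(p(1-p))$ is convex and symmetric about $1/2$. Its integral over an interval of length $\Delta$ is therefore smallest for the centred interval, where it equals $2\ln\lambda$. Hence $o_*/o_k\ge\lambda^2$ for every suboptimal arm $k$. By Lemma 5, the odds of a wrong pull at a leaf are at most $(K-1)\lambda^{-2L}$. Since $p_*\ge\Delta$, the non-leaf mass tends to zero uniformly as $\xi\to0$. ∎

**Remark 4.** Let $\delta\le1/3$ and $B=\ln\frac{(K-1)(1-\delta)}{\delta}$. By Lemma 4, error at most $\delta$ requires at least $(1-\Delta)KB/(4\Delta)$ states. Since $\ln\lambda>2\Delta$, Theorem 3 shows that $KB/(4\Delta)+K+1$ states suffice. The memory requirement is thus $(1+O(\Delta))\,KB/(4\Delta)$, uniformly in $K$ and $\delta$.

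## 6 Numerical Results

The tables evaluate the constants above. They are not simulations, and no proof depends on them.

Table 1 gives the capacity constant for Bernoulli arms. The last column is the factor by which pooling reduces the required memory as $K\to\infty$. This limit is approached slowly, because the ladders add $O(K)$ states to a main term of order $K\ln K$.

**Table 1.** Capacity constants.

| $p$ | $p'$ | Fixed-action: $\ln(\alpha\beta)$ | All machines: $\kappa$ | Ratio |
|---|---|---|---|---|
| 0.8 | 0.6 | 0.981 | 1.026 | 1.05 |
| 0.8 | 0.4 | 1.792 | 2.099 | 1.17 |
| 0.5 | 0.1 | 2.197 | 4.588 | 2.09 |
| 0.5 | 0.01 | 4.595 | 49.68 | 10.8 |

**Table 2.** The minimax regret constant of Theorem 2.

| $K$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\lim_{m\to\infty}mR^*(K,m)$ | 0.139 | 0.347 | 0.897 | 2.75 | 65.7 |

## 7 Conclusion and Future Work

We have determined the value of the Cover–Hellman problem in the limit of many arms, for every memory size and every pair of laws with bounded likelihood ratios. Sampling from a pool and adopting on success attains this value, while fixed-action automata need strictly more memory. For unknown means, we have found the minimax regret constant and the error exponent over all machines, for every number of arms.

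Three questions remain open. First, we have no exact formula for $r^*(K,m)$ at finite $K\ge3$. Second, when $m=\Theta(K\ln K)$, Theorem 2 determines the minimax regret only up to a constant factor. Third, our objectives are long-run averages, as in [2], and we have not determined how much more memory fast convergence requires.

## References

[1] H. Robbins. A sequential decision problem with a finite memory. *Proc. Natl. Acad. Sci. USA* 42:920–923, 1956.

[2] T. M. Cover and M. E. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inf. Theory* 16(2):185–195, 1970.

[3] F. Li, X. Yuan, L. Wang, H. Yang, D. Yu, W. Lyu and X. Cheng. Collaborative learning in general graphs with limited memorization: complexity, learnability, and reliability. arXiv:2201.12482.

[4] L. E. Celis, P. M. Krafft and N. K. Vishnoi. A distributed learning dynamics in social groups. *PODC*, 2017.

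[5] L. Su, M. Zubeldia and N. Lynch. Collaboratively learning the best option on graphs, using bounded local memory. *Proc. ACM Meas. Anal. Comput. Syst.* 3(1), 2019.

[6] T. M. Cover. A note on the two-armed bandit problem with finite memory. *Information and Control* 12:371–377, 1968.

[7] M. E. Hellman and T. M. Cover. Learning with finite memory. *Ann. Math. Statist.* 41(3):765–782, 1970.

[8] S. Yakowitz. Multiple hypothesis testing by finite memory algorithms. *Ann. Statist.* 2(2):323–336, 1974.

[9] B. O. Shubert. Some remarks on the finite-memory K-hypotheses problems. Technical report, Naval Postgraduate School, 1974.

[10] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[11] M. L. Tsetlin. On the behavior of finite automata in random media. *Avtomatika i Telemekhanika* 22(10), 1961.

[12] A. V. Kolnogorov. On optimal behavior of finite automata in a random medium. *Problems Inform. Transmission* 34(1):67–75, 1998.

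[13] X. Liu and J. Y. Halpern. Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits. *UAI*, 2020. arXiv:2006.16950.

[14] F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inf. Theory* 32(6):733–742, 1986.

[15] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65:109–120, 1993.

[16] E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.

[17] P. Tetali. An extension of Foster's network theorem. *Combin. Probab. Comput.* 3:421–427, 1994.

[18] R. Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.* 14(4):436–440, 1943.

## Appendix: Proof of (1)

The flow $f$ is balanced at every state, so $\sum_ef(e)[H(u,z)-H(v,z)]=0$. The terms involving $z$ therefore cancel in both sums. By the formula for mean return times,
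$$\sum_ec_z^-(e)=\sum_u\pi(u)\sum_vQ(u,v)H(v,u)=\sum_u\pi(u)\Big(\frac1{\pi(u)}-1\Big)=m-1 .$$

For the other sum, let $V$ be the $(m-1)$-dimensional space of mean-zero functions in $L^2(\pi)$. Let $Q^*(v,u)=\pi(u)Q(u,v)/\pi(v)$ be the adjoint of $Q$. Both operators preserve $V$. Let $Z$ be the matrix that inverts $I-Q$ on $V$ and annihilates constants.

The identity $(I-Q)H(\cdot,v)=\mathbf 1-\mathbf 1_v/\pi(v)$, together with $H(v,v)=0$, gives $H(u,v)=(Z(v,v)-Z(u,v))/\pi(v)$. Hence
$$\sum_ec_z^+(e)=\sum_{u,v}\pi(u)Q(u,v)H(u,v)=\operatorname{tr}\big((I-Q^*)Z\big).$$

On $V$, write $I-Q=S+J$, with $S$ self-adjoint and $J$ skew-adjoint. Since $\langle\psi,S\psi\rangle=\frac12\sum_ef(e)(\nabla\psi(e))^2$, irreducibility makes $S$ positive definite. The trace above is the trace of $(S-J)(S+J)^{-1}$ on $V$. This operator is similar to $(I-D)(I+D)^{-1}$, where $D=S^{-1/2}JS^{-1/2}$ is skew-adjoint. The latter operator is orthogonal, so its trace is at most $\dim V=m-1$. ∎
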